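# The Exact Sample Cost of Consolidating a Policy Towards Its Elite Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2019) merges a conventional *deterministic policy gradient* (DPG) with an *elite DPG*, which pulls the policy towards the $\kappa$ best trajectories ever observed. That analysis takes the elite gradient as given, although the learner must produce its own elite trajectories by beating earlier, possibly lucky, returns. We determine the cost of this feedback in a model with Gaussian return noise of size $\sigma$. Let $\eta$ be the inverse strength of the pull. On smooth objectives, the number of episodes needed for a fixed improvement changes from polynomial to superpolynomial in $1/\eta$ at $\sigma\asymp\eta\sqrt{\log(1/\eta)}$. Above this threshold, a scalar differential equation gives its logarithm to leading order, independently of $\kappa$. For fixed $\sigma$, $n$ episodes advance the gradient flow by time $\eta\log n$ only. On quadratics, any positive noise turns geometric convergence into a power law. We compute its exponent, which is below one and is strictly smaller for two-step merging than for interpolation merging. A bounded lifetime for elite trajectories removes both slowdowns.

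## 1 Introduction

Many reinforcement learning algorithms store their most successful episodes and imitate them. Chen [1] builds this idea into off-policy training of deterministic policies. An *elite experience replay buffer* (ERB) keeps the $\kappa$ trajectories with the highest returns so far, and a *policy consolidation* term penalizes departures from their behavior. The resulting elite DPG is combined with the conventional DPG by *interpolation merging* or *two-step merging*.

The noisy quadratic analysis in [1] draws the elite DPG afresh from a fixed distribution at every iteration. The moments of the trained parameters then converge geometrically. In the algorithm, however, the policy can move far only if the buffer changes, and the buffer changes only if the policy beats a stored return. Every lucky episode makes the next change harder.

We ask two questions about this loop: (Q1) how many episodes does a fixed improvement take, and (Q2) how fast does the policy converge near an optimum?

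To answer Q1, we index learning by the buffer's admission threshold instead of by the episode count. This gives an exact jump process, from which we obtain the noise threshold and the logarithmic asymptotics of the sample complexity (Proposition 2). We also prove a speed limit that holds for any critic (Proposition 1), and find the long-run speed on a constant slope (Proposition 3).

To answer Q2, we compare the elite ERB with a uniformly random sample of past episodes. The two give the same convergence exponent, which solves a quadratic equation (Proposition 4).

## 2 Related Work

Self-imitation learning [2] and priority queue training [3] also reuse an agent's best experience. Selection by return is known to favor lucky behavior [4]. Recent theory for elite regularization treats the first-order effect of a single update [5]. We study the whole training run, and our slowdown occurs even with exact gradients and equally risky policies.

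In evolution strategies, a lucky stored value is called *overvaluation* [6]. Antipov and Doerr [7] prove that an elitist algorithm without re-evaluation tolerates bit-flip noise on LeadingOnes. Lengler and Ravi [8] formulate an elitist population model with Gaussian evaluation noise and analyze its noise-free case. These algorithms move by mutation, without gradients.

The closest mathematical work concerns *$\delta$-exceedance records*, where each record must beat the previous one minus a handicap. This is our model with one elite trajectory, instantaneous training and prescribed improvements. Park and Krug [9, Eq. (13)] derive a mean-field approximation for the record values, which is a precursor of our equation (3). We prove a limit theorem, allow any fixed $\kappa$ and endogenous improvements, and determine the elapsed time. Schimmenti, Majumdar and Rosso [10] show that light tails give a positive record frequency, and compute it for uniform variables. We know of no earlier determination of its Gaussian small-handicap asymptotics, given in Proposition 3. Power-law relaxation caused by uniform memory of the past appears, for a different process, in [11].

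## 3 Preliminaries

### 3.1 Elite Replay and Policy Consolidation

Episode $n$ uses parameters $\theta_n\in\mathbb R^d$ and has return
$$R_n=J(\theta_n)+\sigma\xi_n,$$
where $\sigma>0$ and the $\xi_n$ are fresh standard normal variables. The first $\kappa$ episodes use $\theta_0$. For $n\ge\kappa$, let $E_n$ index the $\kappa$ largest of $R_1,\dots,R_n$, and define the *anchor*
$$b_n=\frac1\kappa\sum_{i\in E_n}\theta_i .$$

We idealize consolidation in two ways. Policies are linear, with features whose second-moment matrix along each trajectory is the identity. The generative model of [1] removes exploration noise perfectly. The regularizer is then $\kappa^{-1}\sum_{i\in E_n}\|\theta-\theta_i\|^2$, and the two DPGs are
$$\nabla^c=\hat g^c(\theta),\qquad \nabla^e=\hat g^e(\theta)-2\lambda(\theta-b_n),\tag{1}$$
where $\hat g^c,\hat g^e$ estimate $\nabla J$ and $\lambda>0$. For example, the model is exact for a one-step task with action $\theta$, reward $J(\theta)+\sigma\xi$ and no exploration noise.

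### 3.2 Interpolation Merging and Two-Step Merging

We make one update per episode, with learning rate $\alpha$ and weight $\upsilon\in(0,1)$. Interpolation merging (IM) adds $\alpha[(1-\upsilon)\nabla^c+\upsilon\nabla^e]$ to $\theta$. Two-step merging (2M) does the same, but evaluates $\nabla^e$ at $\theta+\alpha(1-\upsilon)\nabla^c$.

Suppose $q=2\alpha\upsilon\lambda\le1$. Both rules take the form
$$\theta_{n+1}=(1-q)\theta_n+q\,(b_n+\eta g_n),\tag{2}$$
where $g_n$ is a convex combination of the two gradient estimates and
$$\eta^{IM}=\frac1{2\upsilon\lambda},\qquad \eta^{2M}=\frac{1-q(1-\upsilon)}{2\upsilon\lambda}.$$

## 4 Train Policies with Self-Generated Elite Trajectories

We first bound the speed of learning for arbitrary gradient estimates. We then answer Q1 and Q2, and finish with a remedy.

### 4.1 Bound the Speed of Learning

**Proposition 1.** *Suppose $J$ takes values in an interval of length $\Delta$. Let $g_n$ depend arbitrarily on the past, subject to $\|g_n\|\le G$. Then*
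$$\mathbb E\max_{i\le n+1}\|\theta_i-\theta_0\|\le \kappa\eta G\left(\sqrt{1+\log n}+\frac{\Delta}{\sqrt2\,\sigma}\right)^2 .$$

The proof is in Appendix A. Neither a better critic nor a larger $q$ overcomes this logarithmic limit.

### 4.2 Determine the Sample Complexity

Fix $J,\theta_0,\kappa,G$ and let $\eta\to0$. The quantities $\sigma$ and $q$, and the gradient estimator, may depend on $\eta$. Assume:

- **(A1)** $\nabla J$ is Lipschitz, $\nabla J(\theta_0)\ne0$, and $\|\nabla J\|,\|g_n\|\le G$.
- **(A2)** $g_n$ is a function of $\theta_1,\dots,\theta_n$, the sets $E_\kappa,\dots,E_n$ and a fresh independent seed. Uniformly over histories, its bias for $\nabla J(\theta_n)$ is $o(1)$ and its variance is $o(1/q)$.
- **(A3)** $q\ge\eta^p$ for some fixed $p$.

For fixed $\upsilon$, (A2) holds for both merging methods with exact gradients. It also holds with fresh bounded unbiased gradient noise if $q\to0$.

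Let $x(u)$ be the gradient flow, $x'=\nabla J(x)$ with $x(0)=\theta_0$. Fix $u_*>0$ and define
$$T=\min\{n: J(\theta_n)\ge J(x(u_*))\}.$$
Without consolidation, $T$ is about $u_*/\alpha$, which is polynomial in $1/\eta$. Let $L\ge0$ solve
$$\eta L'(u)=1-\frac{\eta}{\sigma}\,\|\nabla J(x(u))\|^2\sqrt{2L(u)},\qquad L(0)=0.\tag{3}$$
The solution is unique because the right side is nonincreasing in $L$.

**Proposition 2.** *Assume (A1)–(A3).*

*(a) If $\sigma/(\eta\sqrt{\log(1/\eta)})\to\infty$, then, in probability,*
$$\frac{\log T}{\max_{u\le u_*}L(u)}\to1\qquad\text{and}\qquad \frac{\log T}{\log(1/\eta)}\to\infty .$$
*In particular,*
$$\log T\sim\begin{cases}u_*/\eta&\text{if }\sigma^2/\eta\to\infty,\\[4pt] \dfrac{\sigma^2}{2\eta^2\min_{u\le u_*}\|\nabla J(x(u))\|^4}&\text{if }\sigma^2/\eta\to0.\end{cases}$$

*(b) Suppose $\sigma=O(\eta\sqrt{\log(1/\eta)})$. Suppose also that $\|g_n-\nabla J(\theta_n)\|=o(1)$ uniformly, and that $\|\nabla J\|$ is bounded away from zero on $\{J(\theta_0)\le J\le J(x(u_*))\}$. Then $\Pr(T\le\eta^{-C})\to1$ for some constant $C$.*

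Appendices B and C give the proofs. At position $x(u)$, an episode enters the buffer with probability roughly $e^{-L(u)}$. Each turnover of the buffer raises $L$ by one, while real improvement lowers it through the second term of (3). The longest wait determines $\log T$.

Thus a region of small gradient acts as an exponentially costly barrier, even if it contains no stationary point. No fixed buffer size changes the exponent.

On an endless slope, exceptionally lucky episodes eventually occur. They change the constant $1/2$ in Proposition 2(a) to $\pi^2/6$, as Appendix D shows.

**Proposition 3.** *Let $J$ be linear and nonconstant, $\kappa=q=1$ and $g_n=\nabla J$. Put $\omega=\eta\|\nabla J\|^2/\sigma$. Then $J(\theta_n)/n\to s(\omega)\,\eta\|\nabla J\|^2$ almost surely, where*
$$s(\omega)=\exp\left(-\frac{\pi^2/6+o(1)}{\omega^2}\right)\qquad(\omega\to0).$$

### 4.3 Quadratic Analysis

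Now keep all hyper-parameters fixed. As in [1], let $J(\theta)=J^*-\frac12\theta^TA\theta$, where $A$ is diagonal with entries $a_j>0$. Define
$$\rho_j^{IM}=\frac{2\upsilon\lambda}{a_j+2\upsilon\lambda},\qquad \rho_j^{2M}=\frac{2\upsilon\lambda}{a_j+2\upsilon\lambda-\alpha\upsilon(1-\upsilon)a_j(a_j+2\lambda)} .$$
For $\rho\in(0,1)$, let $\nu(\rho)$ be the smaller root of
$$(1-\nu)\left(2(1-\rho)+\frac{\rho(2-\rho)}\kappa-\nu\right)=\frac{\rho^2}\kappa .\tag{4}$$

**Proposition 4.** *Suppose that $\hat g^c=\hat g^e=\nabla J$, $\theta_0\ne0$, and $\alpha(a_j+2\upsilon\lambda)\le1$ for all $j$. For either merging method, let $\nu$ be the minimum of $\nu(\rho_j)$ over the nonzero coordinates of $\theta_0$. For every $\sigma>0$ there is a constant $C$ such that, for large $n$,*
$$n^{-\nu}e^{-C\sqrt{\log n}}\le \mathbb E[J^*-J(\theta_n)]\le Cn^{-\nu}.$$
*Moreover, $0<\nu^{2M}<\nu^{IM}<1$. The upper bound holds for any continuous distribution of the return noise.*

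The proof is in Appendix E. For $\kappa=1$ we have $\nu(\rho)=1-\rho^2$, and as $\kappa\to\infty$ it tends to $\min\{1,2(1-\rho)\}$. The expected cumulative regret is $n^{1-\nu+o(1)}$ however small $\sigma$ is, whereas it is bounded without consolidation.

### 4.4 Limit the Lifetime of Elite Trajectories

Fix $W\ge\kappa$. Whenever a member of the buffer becomes $W$ episodes old, let the newest episode replace it. Otherwise use the usual rule.

**Proposition 5.** *With this rule, $T=O((W+1/q)/\eta)$ under the assumptions of Proposition 2(b), with no restriction on $\sigma$. In the setting of Proposition 4, convergence is geometric. Both statements hold for every realization of the returns.*

The two claims are proved at the ends of Appendices C and E.

## 5 Conclusion

Consolidation towards all-time elite trajectories ties the speed of learning to the frequency of record returns. We obtained the resulting noise threshold, sample complexity and quadratic convergence exponent for both merging methods.

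These results assume a fixed buffer size, policy-independent return noise and the idealized regularizer (1). They do not contradict the finite-budget gains with neural policies reported in [1]. They identify a long-run cost of keeping elite trajectories forever, which expiry removes.

## Appendix A

Throughout the appendices, $c$ and $C$ denote positive constants, and "whp" means with probability tending to one. We write $Y=\sqrt{\log(1/\eta)}$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $h=\varphi/\bar\Phi$ and $\Lambda=-\log\bar\Phi$, so that $\Lambda'=h$. It is classical [12] that $h'=h(h-y)\in(0,1)$. Together with $h(0)<1$ and $(h^2)'\le2h$, this gives
$$y_+\le h\le 1+y_+,\qquad 0<(\log h)'\le1+y_-,\qquad h\le\sqrt{2\Lambda}\le h+2.\tag{5}$$
In particular, $\Lambda$ is convex and $\sqrt{2\Lambda}$ is 1-Lipschitz. Given $\xi>y$, the variable $\Lambda(\xi)-\Lambda(y)$ is standard exponential.

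**Lemma 1.** *Suppose $\|g_n\|\le G$ and the $\kappa$-element sets $E_n$ satisfy $E_{n+1}\subset E_n\cup\{n+1\}$. Then $\{\theta_i:i\in E_n\}\cup\{\theta_{n+1}\}$ has diameter at most $D=\kappa\eta G$.*

**Proof.** Suppose $\{\theta_i:i\in E_n\cup\{n\}\}$ has diameter at most $D$, as it does for $n=\kappa$. For $j\in E_n$ we have $\|b_n-\theta_j\|\le(1-1/\kappa)D$. Hence
$$\|\theta_{n+1}-\theta_j\|\le(1-q)D+q\big((1-1/\kappa)D+\eta G\big)=D.$$
This proves the claim at $n$ and the induction hypothesis at $n+1$. $\square$

**Proof of Proposition 1.** Let $N_n$ count the episodes up to $n$ that set a new maximum return. The current record holder is always in the buffer. Lemma 1 therefore gives $\max_{i\le n+1}\|\theta_i-\theta_0\|\le DN_n$.

Normalize $0\le J\le\Delta$. If a policy $\theta$ beats the maximum $B$ with return $R$, convexity gives
$$\Lambda(R/\sigma)-\Lambda(B/\sigma)\ge\Lambda\big((R-J(\theta))/\sigma\big)-\Lambda\big((B-J(\theta))/\sigma\big).$$
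The right side has conditional mean one. Summing over episodes,
$$\mathbb EN_n\le\mathbb E\Lambda\Big(\max_{i\le n}\xi_i+\Delta/\sigma\Big).$$
Finally, $\mathbb E\Lambda(\max_i\xi_i)=\sum_{i\le n}1/i\le1+\log n$. The Lipschitz property of $\sqrt{2\Lambda}$ and Minkowski's inequality finish the proof. $\square$

## Appendix B

This appendix proves Proposition 2(a).

Let $n_0=\kappa$, and let $n_1<n_2<\cdots$ be the later episodes admitted to the buffer. They are almost surely finite by Lemma 1. Let $\sigma\ell_{k+1}$ be the lowest return in $E_{n_k}$, and put $\ell_0=-\infty$. For $\ell\in[\ell_k,\ell_{k+1})$, the *state at level $\ell$* is the history through episode $n_k$, with the returns of the current members concealed.

**Lemma 2.** *As $\ell$ increases, member $i$ is evicted with intensity $h(\ell-J(\theta_i)/\sigma)$. Its replacement is obtained by running (2), with the pre-eviction buffer, until a return exceeds $\sigma\ell$. The law of the replacement does not depend on $i$.*

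**Proof.** We claim that, given the state at $\ell_k$, the concealed returns are independent, with $R_i$ distributed as $J(\theta_i)+\sigma\xi$ conditioned to exceed $\sigma\ell_k$. This holds for $k=0$.

Revealing the value and index of the minimum leaves the others independent and conditioned to exceed $\sigma\ell_{k+1}$. By (A2), the episodes up to the next admission depend on the concealed returns only through that minimum. The entrant's return, given everything else, is also conditioned only to exceed it. This proves the claim by induction. The intensities are the hazard rates of these conditional laws. $\square$

**Step 1: Time change.** Set
$$\delta=\eta/\sigma,\qquad S=\min\{1/\eta,\ \delta^{-2}\},\qquad \varepsilon=(Y^2/S)^{1/3},\qquad U=u_*+1.$$
The hypothesis gives $\delta Y\to0$, $\varepsilon\to0$ and $\varepsilon^2S/Y^2\to\infty$.

The flow cannot reach a stationary point in finite time, so $\mu=\min_{[0,U]}\|\nabla J(x)\|^2>0$. With $c_0=1/(8G^4)$ and $C_0=\max\{U,1/(2\mu^2)\}$, equation (3) implies
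$$\min\{c_0S,\ u/(2\eta)\}\le L(u)\le C_0S\qquad(u\le U).\tag{6}$$

Let $b$ be the anchor at level $\ell$, and put
$$y=\ell-J(b)/\sigma,\qquad V=\Lambda(y).$$
Change time by $dt=h(y)\,d\ell$, with $t=0$ at $\ell=-\infty$. Then $V(0)=0$, and $V$ increases at unit speed between jumps. Stop when $t=U/\eta$, when $V$ reaches or exceeds $(C_0+1)S$, or when a jump leaves $y<-4Y$. All estimates below apply up to this stopping time.

Before the first jump, every eviction intensity equals one. Afterwards, Lemma 1 and (5) show that each equals
$$h(y+O(\delta))/h(y)=1+O(\delta Y)=1+o(1).$$
The expected number of jumps is therefore $O(1/\eta)$.

Just after $i$ is evicted, $y=\xi_i+O(\delta)$. The noise of each entrant is a normal variable conditioned to exceed a threshold. It is thus below $-3Y$ with probability at most $\eta^{9/2}$, as is the noise of each initial member. A union bound over these and the first $\eta^{-2}$ entrants excludes the third stopping condition whp.

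**Step 2: The entrant.** Consider a jump with pre-jump values $b,y,V$. By (5), $\delta h(y)=O(1)$. Every candidate is within $O(\eta)$ of $b$, so its admission probability lies between bounds
$$p_\pm=\exp(-\Lambda(y+O(\delta)))=e^{-V+O(1)}.\tag{7}$$

Continue (2) indefinitely with the buffer frozen. Let $e_k$ be the $k$-th iterate minus $b+\eta\nabla J(b)$. Then
$$e_{k+1}=(1-q)e_k+q\eta\,(g-\nabla J(b)).$$
The last bracket is a martingale difference of variance $o(1/q)$ plus a term of size $o(1)$. Hence $\mathbb E\|e_k\|\le C\eta(1-q)^k+o(\eta)$, uniformly in $k$.

By (A2), the frozen sequence is independent of the future return noise. Given this sequence, its $k$-th term is the entrant $\theta^+$ with probability at most $p_+(1-p_-)^{k-1}$. Summing over $k$ gives
$$\mathbb E\|\theta^+-b-\eta\nabla J(b)\|\le C\eta e^{-V}/q+o(\eta).$$
By (A3), this is $o(\eta)$ when $V\ge\varepsilon S$. The left side is always $O(\eta)$.

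**Step 3: Drifts.** Evicting $i$ moves the anchor by $\Delta b=(\theta^+-\theta_i)/\kappa=O(\eta)$. Summing over $i$, the drift of $b$ is
$$\eta\big[\nabla J(b)+o(1)+O(\mathbf 1\{V<\varepsilon S\})\big].\tag{8}$$
By Taylor's theorem and (5), the corresponding jump of $V$ is
$$-\delta\sqrt{2V}\;\nabla J(b)\cdot\Delta b/\eta+O(\delta+\eta),$$
which is $O(1)$. Since $\delta\sqrt{2V}\le\sqrt{2\varepsilon}$ when $V<\varepsilon S$, the drift of $V$ is always
$$1-\delta\sqrt{2V}\,\|\nabla J(b)\|^2+o(1).$$

We use Freedman's inequality in continuous time [13]. A martingale started at zero, with jumps bounded by $K$ and predictable variation at most $v$, leaves $[-z,z]$ with probability at most $2e^{-z^2/(2v+2Kz)}$.

On a window of length $S$, the martingale part of $V$ therefore moves by more than $\varepsilon S$ with probability at most $2e^{-c\varepsilon^2S}$. There are $O(1/\eta)$ windows. Thus whp, uniformly over $t\le t'$,
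$$V(t')-V(t)=\int_t^{t'}\Big(1-\delta\sqrt{2V}\,\|\nabla J(b)\|^2\Big)+o(S+t'-t).\tag{9}$$

**Step 4: Tracking.** The integrand in (9) is at least $1/2$ when $V\le c_0S$. Apply (9) from the last time at which $V\ge c_0S$, or from zero if there is none. This gives
$$V(t)\ge\min\{c_0S,\ t/4\}-o(S).$$
The indicator in (8) is consequently nonzero only during a time $o(S)=o(1/\eta)$.

The martingale part of $b$ has predictable variation $O(\eta)$. Doob's and Gronwall's inequalities give $\sup_t\|b(t)-x(\eta t)\|\to0$ in probability. We may therefore replace $b(t)$ by $x(\eta t)$ in (9).

Let $H(t)=V(t)-L(\eta t)$, and fix $\vartheta\in(0,1/2)$. Suppose $|H(t')|\ge2\vartheta S$, and let $t$ be the supremum of earlier times with $|H|\le\vartheta S$. Jumps are $O(1)$, so $H$ keeps its sign on $(t,t']$. On this interval, the square-root terms in (3) and (9) push $|H|$ down at rate at least $c\vartheta\delta\sqrt S$. Hence
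$$\vartheta S-O(1)\le o(S+t'-t)-c\vartheta\delta\sqrt S\,(t'-t).$$
If $S=\delta^{-2}$, this is impossible because $\delta\sqrt S=1$. If $S=1/\eta$, it is impossible because $t'-t\le US$.

Thus $\sup|H|/S\to0$ in probability. By (6), the process whp runs until $t=U/\eta$.

**Step 5: Counting episodes.** Let $w$ be the number of episodes consumed by one jump. By (7), $\Pr(w\le z)\le zp_+$ and $\mathbb Ew\le1/p_-$. Therefore
$$\Pr(|\log w-V|>\varepsilon S)\le Ce^{-\varepsilon S}.$$
Whp no jump violates this bound, and there are at most $\eta^{-2}$ jumps. Since the jump rate is at least $1/2$, whp every interval of length $\varepsilon S$ contains a jump. Also, $t\mapsto L(\eta t)$ has bounded slope.

It follows that the number $n(u)$ of episodes used by time $u/\eta$ satisfies
$$\log n(u)=\max_{[0,u]}L+o(S)\quad\text{in probability},\qquad 0<u\le U.$$
The function $J(x(u))$ is strictly increasing. Step 4 and Lemma 1 thus give, for every small fixed $\vartheta$,
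$$n(u_*-\vartheta)\le T\le n(u_*+\vartheta)\quad\text{whp}.\tag{10}$$

**Step 6: The three regimes.** Pass to a subsequence on which $\sigma^2/\eta$ converges in $[0,\infty]$.

- If the limit is infinite, then $\delta\sqrt{2L}\to0$ and $\eta L(u)\to u$.
- If it is positive and finite, the functions $L/S$ are uniformly Lipschitz.
- If it is zero, then $v=\delta^2L$ satisfies $(\sigma^2/\eta)v'=1-\|\nabla J(x)\|^2\sqrt{2v}$. On $[0,u]$, $v$ cannot exceed $1/(2\min_{[0,u]}\|\nabla J(x)\|^4)$. On a short fixed interval near a minimizer, it rises above any prescribed lower value within time $O(\sigma^2/\eta)$. Its maximum therefore converges to this bound.

In each case we can let $\vartheta\to0$ in (10), obtaining $\log T=\max_{[0,u_*]}L+o(S)$ in probability. By (6), this maximum is at least $cS$, and $S/Y^2\to\infty$. $\square$

## Appendix C

This appendix proves Proposition 2(b). All statements concern episodes before $T$. Put
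$$m_n=\min\{J(\theta_i):i\in E_n\cup\{n\}\}.$$
By Lemma 1, $\|\theta_{n+1}-\theta_n\|=O(q\eta)$. Expanding $J$ around $\theta_n$ gives
$$J(\theta_{n+1})=(1-q)J(\theta_n)+\frac q\kappa\sum_{i\in E_n}J(\theta_i)+q\eta\big(\|\nabla J(\theta_n)\|^2+o(1)\big).$$
Inductively, $m_n\ge J(\theta_0)$ and $J(\theta_{n+1})\ge(1-q)J(\theta_n)+q(m_n+2c_1\eta)$ for a constant $c_1>0$. Thus $m_n$ is nondecreasing, and
$$J(\theta_{n+k})\ge m_n+c_1\eta\qquad(k\ge1/q).\tag{11}$$

**Very small noise.** Suppose $\sigma\le c_2\eta/Y$ with $c_2$ small. Whp $|\sigma\xi_n|\le c_1\eta/4$ for all $n\le\eta^{-p-2}$. By (11), a block of $\lceil1/q\rceil+\kappa$ episodes starting at $n$ contains $\kappa$ returns of at least $m_n+3c_1\eta/4$. It therefore raises $m$ by at least $c_1\eta/2$. Hence $T=O(\eta^{-p-1})$.

**Remaining case.** Now $c/Y\le\delta=\eta/\sigma\le CY$. Divide the run into rounds.

- Phase A of round $k$ lasts $\lceil1/q\rceil$ episodes. At its end, let $B_k$ be the best return so far and $\mu_k$ the value of $m$.
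- Phase B lasts until $\kappa$ returns have exceeded $B_k$.

By (11), each completed round raises $m$ by at least $c_1\eta$. There are thus $O(1/\eta)$ rounds, and $\mu_k-\mu_j\ge(k-j-1)c_1\eta$ for $j<k$.

The episode attaining $B_k$ stays in the buffer until phase B ends. By Lemma 1, all policies of round $k$ have $J\le\mu_k+C\eta$. Those of phase B also have $J\ge\mu_k$.

Put $z_k=(B_k-\mu_k)/\sigma$, and take a large constant $K$. By a union bound, whp $z_1\le KY$ and no phase-A return of any round $k$ exceeds $\mu_k+\sigma KY$.

Each success in phase B defines a fresh standard exponential variable $\Lambda(\xi)-\Lambda((B_k-J(\theta))/\sigma)$. Let $\Gamma_k$ be the sum of these $\kappa$ variables. At returns above $\mu_k+\sigma KY$, the hazard $h$ is at least $KY-C\delta\ge KY/2$. Whenever $z_{k+1}>KY$, we therefore have
$$B_{k+1}\le\max\{B_k,\ \mu_k+\sigma KY\}+\frac{2\sigma\Gamma_k}{KY}.$$

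Chernoff's bound gives, whp, $\sum_{i=j}^{k-1}\Gamma_i\le2\kappa(k-j)+6Y^2$ for all $j<k$. If $z_k>KY$, take the last $j<k$ with $z_j\le KY$. Then
$$z_k\le KY+\frac{4\kappa(k-j)+12Y^2}{KY}-(k-j-1)c_1\delta=O(Y),$$
provided $K$ is large enough that $4\kappa/(KY)\le c_1\delta$.

Every phase-B episode thus succeeds with conditional probability at least $\bar\Phi(z_k)\ge\eta^{C}$. Markov's inequality bounds the total length of the rounds by a power of $1/\eta$ whp. $\square$

The proof of (11) also applies to the buffer with lifetime $W$. There, $m$ rises by $c_1\eta$ every $W+\lceil1/q\rceil$ episodes. This proves the first claim of Proposition 5. $\square$

## Appendix D

This appendix proves Proposition 3. Let $Z_n$ be the noise $\xi_i$ of the single elite episode. Episode $n+1$ is admitted exactly when $\xi_{n+1}>Z_n-\omega$, and each admission improves $J$ by $\eta\|\nabla J\|^2$.

**Stationarity.** For the Markov chain $Z_n$, the function $1/\bar\Phi(y-\omega)$ has drift
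$$\int_{y-\omega}^\infty\frac{\varphi(z)}{\bar\Phi(z-\omega)}\,dz-1.$$
The integrand equals $h(z-\omega)e^{-\omega z+\omega^2/2}$ and is integrable. The drift is therefore bounded, and is at most $-1/2$ above some $y_0$.

From $y\le y_0$, the transition kernel dominates $\varphi(z)\mathbf 1\{z>y_0\}dz$, so this half-line is a small set. By Foster's criterion, the chain is positive Harris recurrent and obeys the strong law [14]. Its stationary distribution function $F$ and admission frequency satisfy
$$F'(y)\bar\Phi(y-\omega)=\varphi(y)F(y+\omega),\qquad s(\omega)=\int\varphi(y)F(y+\omega)\,dy.\tag{12}$$
Here $F>0$ everywhere, since $F(y)=0$ would force $F(y+\omega)=0$.

**Rescaling.** Put $k(r)=\omega(F'/F)(r/\omega)$. Then $\omega^2\log F(r/\omega)=-\int_r^\infty k$, and (12) becomes
$$k(r)=a(r)\exp\left(\omega^{-2}\int_r^{r+\omega^2}k\right),\qquad a(r)=\omega h(r/\omega-\omega)e^{-r+\omega^2/2}.\tag{13}$$
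By (5), $a(r)\to re^{-r}$ uniformly on $r\ge0$, and $a(r)\le C(1+r)e^{-r}$ there. Let $\tau(r)\in[0,1]$ solve $\tau e^{-\tau}=re^{-r}$. Then $\tau(r)\le r$, with equality for $r\le1$.

**Upper bound.** For $r>0$, let $k_*(r)$ be the lower limit of $k(r')$ as $\omega\to0$ and $r'\to r$. If it is finite, (13) gives $k_*\ge re^{-r}e^{k_*}$. Hence $k_*\ge\tau$. Fatou's lemma yields
$$\limsup\omega^2\log F(r/\omega)\le-\int_r^\infty\tau\qquad(r\ge0).$$
Split the integral in (12) according to $\omega y\le0$, a fine partition of $[0,2]$, and $\omega y\ge2$. Monotonicity of $F$ and the Gaussian tail bound give
$$\limsup\omega^2\log s\le-\min\left\{2,\ \inf_{r\ge0}\Big(\frac{r^2}2+\int_r^\infty\tau\Big)\right\}=-\min\left\{2,\int_0^\infty\tau\right\}.$$

**Lower bound.** Fix $r>1$. For small $\omega$, $\bar a=\sup_{[r,\infty)}a<1/e$. The function $k$ is continuous and tends to zero at infinity, by (12). It cannot reach one on $[r,\infty)$, since at the last such point (13) would give $1\le e\bar a$.

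Its supremum $K$ on that half-line therefore satisfies $K\le1$ and $Ke^{-K}\le\bar a$. Hence $\limsup k(r)\le\tau(r)$ for every $r>1$, and $k\le ea$ on $[r,\infty)$. Apply dominated convergence in the bound $s\ge\bar\Phi(r/\omega)F(r/\omega)$, and then let $r\downarrow1$:
$$\liminf\omega^2\log s\ge-\frac12-\int_1^\infty\tau=-\int_0^\infty\tau .$$

Finally, Lagrange inversion gives $\tau(r)=\sum_{j\ge1}\frac{j^{j-1}}{j!}r^je^{-jr}$. Integrating term by term,
$$\int_0^\infty\tau=\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}6<2.\qquad\square$$

## Appendix E

This appendix proves Proposition 4. In each coordinate, the update is
$$\theta_{n+1}=m\theta_n+(1-m)\rho\, b_n,\tag{14}$$
with $\rho$ as in Section 4.3 and
$$m^{IM}=1-\alpha(a+2\upsilon\lambda),\qquad m^{2M}=(1-\alpha(1-\upsilon)a)(1-\alpha\upsilon(a+2\lambda)).$$
The step-size condition gives $0\le m<1$ and $0<\rho^{IM}<\rho^{2M}<1$. Coordinates starting at zero stay there, so assume that every coordinate starts positive.

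**Step 1: Monotonicity.** Take any buffer sequence with $E_{n+1}\subset E_n\cup\{n+1\}$. Then $\theta_n$ and $b_n$ are nonincreasing, and
$$\rho b_n\le\theta_{n+1}\le\theta_n\le b_n.\tag{15}$$
Indeed, $\theta_n\ge\rho b_n$ puts $\theta_{n+1}$ in $[\rho b_n,\theta_n]$. Admitting this smallest value cannot raise the anchor, so $\theta_{n+1}\ge\rho b_{n+1}$ and the induction continues.

Let $\hat E_n$ index the $\kappa$ largest of $\xi_1,\dots,\xi_n$, and let $\hat\theta_n$ solve (14) with these sets. If $i\in\hat E_n\setminus E_n$ and $j\in E_n\setminus\hat E_n$, then $\xi_i>\xi_j$ and $R_i<R_j$. Thus $J(\theta_j)>J(\theta_i)$, which forces $j>i$.

The average of $\theta$ over $E_n$ is consequently at most its average over $\hat E_n$. Induction gives $\theta_n\le\hat\theta_n$ in every coordinate.

**Step 2: The comparison process.** The sets $\hat E_n$ evolve as in reservoir sampling [15]. Given their history, each member is replaced at the next step with probability $1/(n+1)$. This follows from exchangeability, because permuting the noise values of the current members leaves all earlier sets unchanged.

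In this step we drop the hats. Put
$$Q_n=\frac1\kappa\sum_{i\in E_n}\theta_i^2,\qquad e_n=\theta_{n+1}-\rho b_n,\qquad P_n=e_nb_n.$$
Positivity and (15) give $0\le P_n\le b_n^2\le Q_n\le\kappa b_n^2$. Expanding one replacement,
$$\mathbb E_n\begin{pmatrix}b_{n+1}^2-b_n^2\\Q_{n+1}-Q_n\end{pmatrix}=\frac1{n+1}\begin{pmatrix}-2(1-\rho)-\frac{\rho(2-\rho)}\kappa&\frac1\kappa\\ \rho^2&-1\end{pmatrix}\begin{pmatrix}b_n^2\\Q_n\end{pmatrix}+O(P_n/n).$$

The largest eigenvalue of this matrix is $-\nu(\rho)$. The off-diagonal entries are positive, so it exceeds the diagonal entry $-1$. It is strictly increasing in $\rho$, since both entries of the first column are, and it vanishes at $\rho=1$. This proves $0<\nu^{2M}<\nu^{IM}<1$.

Within this step write $\nu=\nu(\rho)$. The left eigenvector gives a combination $X_n=b_n^2+Q_n/(\kappa(1-\nu))$ with
$$\mathbb E_nX_{n+1}=\Big(1-\frac\nu{n+1}\Big)X_n+O(P_n/n).$$
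Also $e_{n+1}=m(e_n+\rho(b_n-b_{n+1}))$, so $\mathbb E_nP_{n+1}\le mP_n+\kappa X_n/n$.

Set $X_n^\pm=X_n\pm KP_n/n$, where $K(1-m)$ exceeds the constant in the preceding error term. For large $n$,
$$\mathbb E_nX^+_{n+1}\le\Big(1-\frac\nu n+\frac C{n^2}\Big)X_n^+,\qquad \mathbb E_nX^-_{n+1}\ge\Big(1-\frac\nu n-\frac C{n^2}\Big)X_n^- .$$
Both $X_n^\pm$ are comparable to $\hat\theta_{n+1}^2$. Therefore, uniformly over sufficiently large $k\le n$,
$$\mathbb E\big[\hat\theta_{n+1}^2\mid\hat E_\kappa,\dots,\hat E_k\big]\asymp(k/n)^{\nu(\rho)}\,\hat\theta_{k+1}^2.\tag{16}$$
Together with Step 1, this proves the upper bound for every continuous noise distribution.

**Step 3: The lower bound.** Let $\Pr_0$ be the law under which returns are $J^*+\sigma\xi_k$. Under this law, the algorithm is the comparison process. Observe the returns of admitted episodes, including the first $\kappa$, and only the fact of rejection for the others. These observations determine all parameters.

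Write $\Delta_k=J^*-J(\theta_k)$. In the likelihood ratio of the true law to $\Pr_0$, a rejection contributes a factor of at least one, because $\Delta_k\ge0$. An admission contributes
$$\exp\left(-\frac{\xi_k\Delta_k}\sigma-\frac{\Delta_k^2}{2\sigma^2}\right).$$

Let $k_0=\lceil(\log n)^{1/4}\rceil$. Let $\mathcal A$ be the event that the buffer holds the latest $\kappa$ episodes at every time up to $k_0$. Then $\Pr_0(\mathcal A)\ge1/k_0!$. By (15), $\theta_{k_0+1}\ge\rho^{k_0}\theta_0$. For a coordinate attaining $\nu$, (16) therefore gives
$$\mathbb E_0[\theta_{n+1}^2\mathbf 1_{\mathcal A}]\ge n^{-\nu}e^{-C\sqrt{\log n}}.\tag{17}$$

On $\mathcal A$, every coordinate satisfies
$$\theta_{k+1}\le(m+(1-m)\rho)\,\theta_{k-\kappa+1}\qquad(\kappa\le k\le k_0).\tag{18}$$
By monotonicity, $\Delta_k\le Ce^{-c\min(k,k_0)}$ for all $k$.

Under $\Pr_0$, admissions are independent with probabilities $\kappa/k$. Outside an event of probability $O(n^{-2})$, there are at most $C\log n$ admissions up to $n$, and $\max_{k\le n}\xi_k\le3\sqrt{\log n}$. On the remaining part of $\mathcal A$, the sum of $\Delta_k$ over admissions is at most
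$$C+Ce^{-ck_0}\log n=O(1).$$
The likelihood ratio there is at least $e^{-C\sqrt{\log n}}$.

The parameters are bounded and $\nu<1$, so the exceptional event is negligible in (17). Changing measure proves the lower bound. $\square$

With lifetime $W$, inequality (18) holds for all $k\ge W$ with $W$ in place of $\kappa$. This proves the second claim of Proposition 5. $\square$
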